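# A Short Proof That Instant Runoff Extends to a House Monotone, Coherent, and Droop Proportional Method

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hyman (2025) proposed a ranked candidate method, top-down Phragmén, to produce a house monotone, coherent, and Droop proportional list headed by the Instant Runoff winner. An election with 32 ballots shows that this procedure is not Droop proportional, so the theorem cannot be proved for it. We prove the theorem for a replacement procedure with two steps. The proof of Droop proportionality consists of one inequality and one induction. It covers all strictly ranked ballots, complete or truncated, with ties in the count broken by a fixed order. It follows that the Instant Runoff winner belongs to a Droop compliant set of every size. The replacement also satisfies proportional candidate sharing and Hyman's weak form of later-no-harm.

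## Section I: Introduction

Two paradoxes have shaped the theory of apportionment. In the Alabama Paradox, enlarging a legislature costs a state a seat. In the New State Paradox, admitting a state moves a seat between two other states. Divisor methods avoid both (Balinski and Young 2001).

The corresponding requirements for ranked ballots are easiest to state for lists. A method is **house monotone** if it produces a single list whose top $N$ candidates are the winners for $N$ seats. It is **coherent** if, when two ballot sets with no candidates in common are counted together, each set's candidates keep the order they have in a separate count. It satisfies **proportional candidate sharing** if a new candidate placed first on every ballot goes to the top of the list and leaves the rest unchanged.

Hyman (2025) asserted that his top-down Phragmén method combines these properties with Droop proportionality while placing the Instant Runoff (IRV) winner first. As a statement about that particular procedure, the assertion is false. What I prove is that a simpler procedure, which I call *runoff Phragmén*, has the whole combination.

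**Theorem.** *Let each ballot strictly rank some or all of the candidates, and fix an order of the candidates for breaking ties. Runoff Phragmén is house monotone, coherent, and Droop proportional. It satisfies proportional candidate sharing, and its first winner is the IRV winner. In particular, its first $M$ winners lie together in a Droop compliant set of $N$ winners for every $N$ from $M$ to the number of candidates.*

Hyman also discusses free rider resistance, through examples rather than a formal criterion. I check those examples and claim no general theorem about free riding.

Section II defines Droop proportionality and Section III reviews earlier work. Section IV gives the counterexample. Sections V and VI describe and illustrate runoff Phragmén. Section VII proves the theorem except for candidate sharing, which Section VIII treats along with free riding. Section IX is a summary. No proof relies on an outside result.

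## Section II: Droop Proportionality

There are $V\ge 1$ ballots and $m$ candidates. For $1\le N\le m$, the **Droop quota** for $N$ winners is $V/(N+1)$.

A set $G$ of ballots is a **solid coalition** for a set $X$ of candidates if every ballot in $G$ fills its first $|X|$ places with the members of $X$, in any order.

A set of $N$ candidates is **Droop compliant** if, for every $X$ and every positive integer $K\le |X|$, it contains at least $K$ members of $X$ whenever some solid coalition for $X$ has more than $KV/(N+1)$ ballots. A method is **Droop proportional** if its winners always form a Droop compliant set (Dummett 1984; Woodall 1994).

## Section III: Earlier Constructions of Proportional Lists

Rosenstiel (1998) built lists from the bottom up using the Single Transferable Vote (STV), and Otten (1998) built them from the top down. Otten's list begins with the IRV winner but is not always Droop proportional (Hyman 2025).

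Aziz et al. (2025) gave a short proof that any Droop proportional method remains so when run from the bottom up, and extended it to a bottom-up version of Phragmén's method. They also introduced a top-down method, Solid Coalition Refinement (SCR). Hyman notes that bottom-up Phragmén and SCR are coherent. The difficulty in his theorem is therefore to begin with the IRV winner.

The closest construction to the present one is the PACT rule of Kaźmierowski et al. (2026), which is house monotone and proportional even for ballots with equal rankings. PACT keeps separate accounts at every budget level, charges for each winner at those levels, and never revises a past charge. Runoff Phragmén uses the same kind of bookkeeping. The difference is that PACT selects a winner by searching through nested sets of candidates, while runoff Phragmén holds a runoff count.

The last three of these earlier methods do not extend IRV. On Hyman's ballot set 60:A>D>C>B, 51:B>C>D>A, 45:C>A>D>B, 44:D>C>A>B, bottom-up Phragmén, SCR, and PACT all put A first, while the IRV winner is C. I know of no earlier correct proof of the full combination of properties.

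Three other ingredients below are borrowed. Seat loads and priorities are Phragmén's (see Janson 2016). Following a coalition's last remaining candidate is the standard way to prove that STV is Droop proportional (Tideman 1995). The constant shift of loads used for candidate sharing is Hyman's argument.

## Section IV: A Counterexample for Top-down Phragmén

We refer to the version of Hyman (2025) with a six-step procedure in its Section V and Claims 1–8 in its Section VII.

That procedure fills each position by excluding unelected candidates, called hopefuls, until one remains. Each ballot initially approves its highest ranked hopeful and all previous winners ranked above that hopeful. Each previous winner's seat is shared, as a load, among the ballots approving that winner. A hopeful's ballots are grouped into *designations* according to which previous winners they approve. A designation with $v$ ballots and total load $S$ has priority $v/(1+S)$, and a hopeful's priority is the largest among its designations. If the hopeful with the lowest priority has only one designation, it is excluded and the approvals are formed again. Otherwise a further step applies, but our example never reaches it.

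Example 1 ballot set: 9:A>B>C>D>E, 3:B>A>C>D>E, 4:C>B>A>D>E, 5:D>B>A>C>E, 11:E>A>B>C>D.

The count for the first position is IRV. It excludes B, C, and D in turn, and A defeats E by 21 to 11.

Table 1 shows the count for the second position. Only the nine ballots ranking A first ever approve A. They form designation B1, with priority $9/2$. All other ballots carry no load and have designations ending in 0.

Table 1: Top-down Phragmén, second position

| | B0 | B1 | C0 | D0 | E0 | Action |
|---|---|---|---|---|---|---|
| 1 | 3 | 4.5 | 4 | 5 | 11 | Exclude C |
| 2 | 7 | 4.5 | – | 5 | 11 | Exclude D |
| 3 | 12 | 4.5 | – | – | 11 | Exclude E, elect B |

The two winners are A and B. But E is first on 11 ballots, more than the quota $32/3$, so Droop proportionality requires E to win. All the ballots are complete and no tie occurs.

The Droop compliant pairs here are {A, E} and {B, E}. Each winner belongs to a compliant pair, but the two do not belong to one together. Thus the example contradicts Hyman's Claim 8.

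The nine ballots beginning with C or D help to elect A, and then help to elect B while carrying no load for A. The remedy is to remember which ballots each winner held during the count that elected it.

## Section V: The Runoff Phragmén Method

Each ballot $i$ has a **load** $s_i(q)$ at every **threshold** $q\ge0$. All loads are zero before the first round, and they carry over from round to round. For a set $P$ of ballots, write $S_q(P)=\sum_{i\in P}s_i(q)$. The **priority** of $P$ at $q$ is

$$\frac{|P|}{1+S_q(P)}.$$

Each round fills the next position on the list. At the start of a round, every unelected candidate is **hopeful**. A hopeful's **pile** is the set of ballots on which it is the highest ranked hopeful. A ballot that ranks no hopeful is in no pile. A round has two steps.

1. **Count.** Raise $q$ from 0. Whenever some pile has priority at most $q$, pause, exclude the hopeful whose pile has the lowest priority, and transfer its ballots. Break ties by the fixed order. Continue until no hopeful remains, and elect the candidate excluded last.

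   A candidate **survives** $q$ if it is still hopeful after all exclusions at thresholds up to and including $q$. Its pile at that point is its **$q$-pile**. By construction, a $q$-pile has priority greater than $q$ at $q$.

2. **Charge.** For each $q$ that the winner survived, add one seat of load at $q$ to the winner's $q$-pile $P$, raising the lowest loads first. That is, find the level $\lambda$ with $\sum_{i\in P}\max(\lambda-s_i(q),0)=1$, and replace $s_i(q)$ by $\max(s_i(q),\lambda)$ for each $i\in P$.

The procedure is finite. By induction, the thresholds of the exclusions in earlier rounds cut $[0,\infty)$ into intervals $[a,b)$ on which all loads are constant. A given pile has a constant priority, at most $V$, on each interval. So there is always a least threshold at which the next exclusion is due, and scanning the intervals finds it. The charge creates new cuts only at the current round's exclusions. There are $m(m+1)/2$ exclusions in all, so the list takes polynomially many operations on rational numbers.

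## Section VI: A Runoff Phragmén Example

For the Example 1 ballots, the first round excludes B, C, D, E, and A at thresholds 3, 4, 5, 11, and 32, and so elects A. Table 2 gives the resulting load on each ballot, according to its first choice.

Table 2: Loads after the election of A

| Threshold | A first | B first | C first | D first | E first |
|---|---|---|---|---|---|
| $0\le q<3$ | 1/9 | 0 | 0 | 0 | 0 |
| $3\le q<4$ | 1/12 | 1/12 | 0 | 0 | 0 |
| $4\le q<5$ | 1/16 | 1/16 | 1/16 | 0 | 0 |
| $5\le q<11$ | 1/21 | 1/21 | 1/21 | 1/21 | 0 |
| $11\le q<32$ | 1/32 | 1/32 | 1/32 | 1/32 | 1/32 |

Table 3: Priorities in the second round

| Threshold | B | C | D | E | Action |
|---|---|---|---|---|---|
| below 4 | 6 | 4 | 5 | 11 | None |
| 4 | 6.86 | 3.2 | 5 | 11 | Exclude C |
| 5 | 9.08 | – | 4.04 | 11 | Exclude D |
| 10.5 | 10.5 | – | – | 11 | Exclude B |
| 16 | – | – | – | 16 | E is last and is elected |

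The ballots transferred from C and D now carry their share of A's seat, and E takes the second position as required.

## Section VII: House Monotonicity, Coherence, and Droop Proportionality

**Claim 1: House Monotonicity.** The method is house monotone, and its first winner is the IRV winner.

**Proof:** The list is built without reference to the number of seats. In the first round all loads are zero, so every exclusion removes a hopeful with the fewest ballots. ∎

**Claim 2: Coherence.** If two ballot sets with disjoint sets of candidates are counted together, each set's candidates are elected in the same order as in its separate count.

**Proof:** Each pile contains ballots from only one set. Within a round, the order and thresholds of one set's exclusions therefore depend only on that set's ballots, loads, and unelected candidates. The winner of a combined round is the last candidate excluded from its own set. It is thus the next winner of that set's separate count, with the same $q$-piles and the same charges. The other set's loads and unelected candidates do not change. The claim follows by induction on the rounds. ∎

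Call $1-q\,s_i(q)$ the **unspent value** of ballot $i$ at $q$. Rearranging the definition of priority gives

$$P\text{ has priority greater than }q\text{ at }q\iff\sum_{i\in P}\bigl(1-q\,s_i(q)\bigr)>q. \tag{1}$$

**Claim 3:** Unspent values are always positive.

**Proof:** They start at 1. When a $q$-pile $P$ is charged, $\sum_{i\in P}(\lambda-s_i(q))\le1$. Hence $q\lambda\le q\,(1+S_q(P))/|P|<1$, because the priority of $P$ exceeds $q$. Every load that changes becomes $\lambda$. ∎

**Claim 4: Droop Proportionality.** For every $N$, the top $N$ candidates form a Droop compliant set.

**Proof:** Let $Q=V/(N+1)$. Suppose that $G$ is a solid coalition for $X$, that $|G|>KQ$ with $K\le|X|$, and that fewer than $K$ members of $X$ are in the top $N$. Then round $N+1$ takes place, and each of rounds $1,\dots,N+1$ begins with a hopeful in $X$. We show by induction that, at the start of each of these rounds,

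$$S_q(G)\le\text{the number of members of }X\text{ elected so far, for every }q\le Q. \tag{2}$$

This is true initially. Suppose it holds at the start of one of these rounds. At every $q\le Q$, the priority of $G$ is at least $|G|/K>q$. By (1) and Claim 3, every pile containing $G$ also has priority greater than $q$. The last hopeful member of $X$ holds such a pile, so it survives $Q$. Hence the round's winner survives $Q$.

It also follows that, for every $q\le Q$, each ballot of $G$ lies in the $q$-pile of a member of $X$. The charge therefore adds nothing to $S_q(G)$ if the winner is outside $X$, and at most 1 if the winner is in $X$. This preserves (2).

So the winners of all $N+1$ rounds survive $Q$, and after these rounds the loads at $Q$ total $N+1$. The unspent values at $Q$ then total $V-(N+1)Q=0$, contradicting Claim 3. ∎

For $M\le N$, the top $M$ candidates are among the top $N$, so they lie together in a Droop compliant set of $N$ winners. This is the formal content of Hyman's **core support** and **broad support**. Taking $M=1$ shows that the IRV winner belongs to a Droop compliant set of every size.

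## Section VIII: Candidate Sharing and Free Riding

**Claim 5: Proportional Candidate Sharing.** If a new candidate U is placed first on every ballot, the new list is U followed by the old list.

**Proof:** U wins the first round, which gives every ballot load $1/V$ at every threshold below $V$. Let $f(x)=x/(1+x/V)$, an increasing bijection from $[0,\infty)$ to $[0,V)$. Use primes for the new count. Before old round 1 and new round 2,

$$s'_i(f(q))=s_i(q)+1/V\quad\text{for all }i\text{ and all }q\ge0.$$

While this relation holds, a pile $P$ with old priority $p$ at $q$ has new priority $|P|/(1+S_q(P)+|P|/V)=f(p)$ at $f(q)$. The two rounds therefore make the same exclusions in the same order, at $q$ and $f(q)$ respectively. They elect the same winner and charge the same piles, to levels $\lambda$ and $\lambda+1/V$. So the relation holds again before the next pair of rounds. ∎

This completes the proof of the theorem. The rest of this section concerns Hyman's further remarks on the method.

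**Claim 6: Weak Later-no-harm.** If a ballot ranks all of the first $M$ winners, changing it only below all of them does not change the first $M$ positions.

**Proof:** In each of the first $M$ rounds, the winner stays hopeful until the final exclusion. The ballot never moves past that winner before the count ends, so the changed part is never used. ∎

**Free Riding.** A ballot joins the winner's $q$-pile once every hopeful it prefers has been excluded. Voters can therefore be charged for a winner whom they have ranked below a weaker candidate.

Hyman's test has 25:A>B>C, 51:A>C>B, and 24 voters who rank B first to avoid paying for A. The desired winners are A and C. Suppose each of the 24 votes B>A>C or B>C>A. The first round excludes C at 0 and B at 24, and elects A. In the second round, at thresholds below 24, the priorities of B and C are $49/(1+25/76)\approx36.9$ and $51/(1+51/76)\approx30.5$, so neither is excluded. For $24\le q<100$, every load is $1/100$, and the priorities are $49/1.49\approx32.9$ and $51/1.51\approx33.8$. B is excluded first and C is elected.

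Hyman also lets the 24 voters rank only B, and treats them as accepting previous winners whom they left unranked. Without such a convention, runoff Phragmén elects B second in this case. The corresponding optional convention for our method is to add the following to step 2:

> Also replace $s_i(q)$ by $\max(s_i(q),\lambda)$ on every ballot that is in no $q$-pile, with $\lambda$ still computed from the winner's pile alone.

Every load is then $1/76$ for $24\le q<76$. B has priority $49/(1+49/76)\approx29.8$, against 30.5 for C, and C is again elected.

**Claim 7:** With this convention, Claims 1 and 3–6 still hold. Claim 2 holds under Hyman's hypothesis that each ballot ranks all the candidates of its own set.

**Proof:** The proofs of Claims 1 and 3–6 carry over, except that in Claim 4 the loads at $Q$ total at least $N+1$, so the unspent values total at most 0.

For coherence, consider one of the two sets, with $V_1$ ballots. We maintain the following over the rounds of the combined count. When $k$ of the set's candidates have been elected, they are the first $k$ of its separate list, in order. Moreover, at each threshold below $r=V_1/(k+1)$, its loads agree with those after $k$ separate rounds and total $k$.

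Suppose this holds and the set has a candidate left. As in Claim 2, its exclusions below $r$ agree in the next rounds of the two counts. At those thresholds, a sole remaining hopeful of the set holds all $V_1$ ballots and has priority $r$. So all of the set's ballots stay in piles below $r$. At $q=V_1/(k+2)<r$, their unspent values total $V_1-kq=2q$, so by (1) and Claim 3 only one of the set's hopefuls survives $q$. Its last hopeful is therefore the same in both counts. If that candidate wins the combined round, both counts add the same one seat to the set's loads at each threshold below $r$. Otherwise those loads are unchanged. ∎

## Section IX: Summary

Top-down Phragmén can violate Droop proportionality because it forgets which ballots elected its earlier winners. Runoff Phragmén records those ballots at every threshold. A solid coalition that is still owed a seat is then never charged for an outside candidate at any threshold up to the quota, and Droop proportionality follows by adding up the loads. The argument needs no designations, no reelection of previous winners, and no classification of Droop compliant sets.

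Table 4 compares the methods. Its first row is proved above, and the failure of Droop proportionality is shown in Section IV. The two negative IRV entries come from the example in Section III. The remaining entries are as reported by Hyman (2025).

Table 4: House monotone ranked candidate methods

| | Droop proportional | Coherent | Candidate sharing | IRV winner first |
|---|---|---|---|---|
| **Runoff Phragmén** | Yes | Yes | Yes | Yes |
| **Top-down Phragmén** | No | Yes | Yes | Yes |
| **Bottom-up Phragmén** | Yes | Yes | Yes | No |
| **SCR** | Yes | Yes | No | No |
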